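# The exact speed of the EM iteration for a Volterra model problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the multiplicative (EM, Richardson–Lucy) iteration for the model problem $\int_0^x f(y)\,dy=x$ of Mülthei and Schorr [1]. They computed the spectrum of the linearized iteration and obtained the linear rate $1-1/m^2$ on a grid of $m$ points. We ask whether these eigenvalues describe the speed of the iteration itself.

We first treat the continuous case. Every positive $C^1$ starting function gives uniform convergence. For a positive continuous starting function, the error after $n$ steps is $O(\exp(-cn^{1/3}))$ for some $c>0$ if, and only if, this function is analytic. The supremum of the admissible $c$ is determined exactly by the complex zeros and singularities of the iterates. It is finite for every non-constant polynomial start, so that even a small perturbation of the solution by a non-constant eigenfunction does not decay geometrically.

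We then treat the discrete case. From a positive analytic starting function, the accuracy $\varepsilon$ is reached in $O(\ln^3(1/\varepsilon))$ steps, uniformly in $m$. The exponent 3 cannot be lowered in general.

## 1. INTRODUCTION

When a density has to be recovered from an integral equation of the first kind with non-negative kernel, it is natural to use an iteration which preserves positivity. The best known one is the EM or Richardson–Lucy method, whose continuous form was proposed by Kondor [2] and first analysed by Mülthei and Schorr [1]. To find out how fast it is, these authors studied the model problem

$$\int_0^x f(y)\,dy=x,\qquad x\in[0,1],\tag{1.1}$$

whose solution is $f^*=1$. They showed that the derivative of the iteration at $f^*$ has polynomial eigenfunctions, with eigenvalues $1-1/(k+1)^2$, $k\ge0$. The rectangular rule with $m$ knots reproduces the first $m$ of these. The discrete method therefore has the asymptotic rate $1-1/m^2$, which they regarded as a serious drawback.

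This rate suggests that doubling $m$ should quadruple the number of steps. However, one of their own tests needed 217, 239 and 249 steps for $m=10$, 20 and 40. We are thus led to the following question. *How fast does the nonlinear iteration for (1.1) converge from a given starting function, and what determines this speed?*

Later work has concentrated on other properties. In finite dimensions, the iterates converge [3], and the likelihood gap is $O(1/n)$ [4]. In the continuous case, the Kullback–Leibler distance to a solution decreases and the residuals tend to zero; see Resmerita, Engl and Iusem [5] and the survey [6], which records convergence of the iterates as open. Pouchol and Verdier [7] studied weak cluster points for finitely many data. None of these works gives the speed at which the continuous iterates approach the solution.

For linear methods, rates and their converses follow from spectral theory [8]. In our case, an error with eigenfunction coefficients $e^{-\tau k}$ would decay like $\max_k\exp(-\tau k-n/k^2)$, which explains the power $n^{1/3}$. The nonlinear iteration, however, creates complex singularities of its own, and these limit the value of $\tau$.

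Section 2 sets up the method. In section 3 we find a new monotone functional, which gives global convergence. Section 4 contains the exact law for the speed. In section 5 we show that the singularities created by the iteration never disappear. Section 6 treats the discrete case, and section 7 gives examples. All results concern equation (1.1) with its exact right-hand side.

## 2. THE ITERATIVE METHOD

Throughout, $f_0\in C[0,1]$ is positive and $\|\cdot\|$ is the maximum norm. "Analytic" means holomorphic in a neighbourhood of $[0,1]$. For (1.1) the method reads

$$f_{n+1}=G(f_n),\qquad G(f)=f\,T(f),\qquad T(f)(y)=\frac1{1-y}\int_y^1\frac{x}{F(x)}\,dx,\tag{2.1}$$

where $F(x):=\int_0^xf(y)\,dy$. Equivalently,

$$T(f)=S\Big(\frac1{Sf}\Big),\qquad Sh(x):=\frac1{1-x}\int_0^{1-x}h(y)\,dy=\int_0^1h(t(1-x))\,dt.\tag{2.2}$$

We set $F_n(x):=\int_0^xf_n(y)\,dy$, $R_n:=(1-x)T(f_n)$ and $W_n:=F_nR_n$. Then

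$$F_n'=f_n,\qquad R_n'=-x/F_n,\qquad (1-x)f_{n+1}=f_nR_n,\tag{2.3}$$

and hence

$$W_n'=(1-x)f_{n+1}-x,\qquad R_n'/R_n=-x/W_n.\tag{2.4}$$

The equations (2.4) allow us to run the iteration backwards. Since $W_n(0)=W_n(1)=0$, they also give

$$2\int_0^1(1-x)f_n(x)\,dx=1,\qquad n\ge1.\tag{2.5}$$

**Lemma 1:**

i) For $r\ge0$, $T$ maps positive functions of $C^r[0,1]$ into $C^{r+1}[0,1]$. If $\|f-1\|_{C^r}$ is small enough, then $\|T(f)-1\|_{C^{r+1}}\le C_r\|f-1\|_{C^r}$.

ii) $f_{n+1}$ is analytic if, and only if, $f_n$ is analytic.

iii) If $f_{n+1}$ is constant, so is $f_n$.

**Proof:** The operator $S$ is bounded on $C^r[0,1]$, from $C^r[0,1]$ to $C^{r+1}[0,2/3]$, and from $C^{r+1}[0,1/2]$ to $C^{r+1}[1/2,1]$. Together with $S1=1$ and (2.2), this gives (i). Formula (2.2) also shows that $G$ preserves analyticity.

Now let $f_{n+1}$ be analytic. By (2.4), so is $V:=W_n/(x(1-x))=T(f_n)F_n/x$. This function is positive on $[0,1]$, and $V(1)=1$. Therefore

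$$(\ln T(f_n))'=\frac{1-1/V}{1-x}$$

is analytic, and so is $f_n=f_{n+1}/T(f_n)$. If $f_{n+1}$ is constant, it equals 1 by (2.5). Then $V=1$, and $f_n$ is constant. ∎

The discrete method [1, (6.1)] acts on functions on the grid $\{i/m:\ i=1,\dots,m\}$. It again has the form $G(\varphi)=\varphi\,S(1/S\varphi)$, with

$$(S\varphi)_i=\frac1{m+1-i}\sum_{j=1}^{m+1-i}\varphi_j.$$

We treat both cases together, writing $m=\infty$ for the continuous one. Let $\nu$ be the uniform probability measure on the grid or on $[0,1]$, and put

$$a(x):=1+1/m-x,\qquad d\mu:=a\,d\nu\Big/\!\int a\,d\nu .$$

Then $Sh(x)$ is the $\nu$-mean of $h$ over $\{y\le a(x)\}$, a set of measure $a(x)$. Let $p_k$, $0\le k<m$, be the orthonormal polynomials of $\mu$. We set $L:=S^2$ and $\lambda_k:=(k+1)^{-2}$.

**Lemma 2:** For all $k<m\le\infty$,

$$Sp_k=\frac{(-1)^k}{k+1}\,p_k,\qquad \|p_k\|\le8(k+1)^4.$$

**Remark:** The eigenvalues $\lambda_k$ of $L$ are due to [1, theorems 9 and 13]. For those of $S$, and for the triangularity argument below, see also Britnell and Wildon [9].

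**Proof:** The relation $y\le a(x)$ is symmetric in $x$ and $y$, so $S$ is symmetric in $L_2(\mu)$. Moreover, $Sx^k=(-x)^k/(k+1)$ plus terms of lower degree. This gives the first statement.

By Schwarz's inequality, $|Sh|\le a^{-1/2}\|h\|_{L_2(\nu)}$. Since $a^{-1/2}$ is increasing, $S(a^{-1/2})\le\int a^{-1/2}d\nu\le2$. Using $\nu\{a\le t\}\le t$ and $a\,d\nu\le d\mu$, we obtain for every $t>0$

$$\lambda_k^2\|p_k\|^2=\|S^2p_k\|^2\le4\int p_k^2\,d\nu\le4\big(t\|p_k\|^2+1/t\big).$$

The choice $t=1/\|p_k\|$ completes the proof. ∎

## 3. A MONOTONE FUNCTIONAL FOR THE ITERATIVE METHOD

The likelihood and the Kullback–Leibler distance give no pointwise bounds for the iterates. We use instead

$$D(f):=\int_0^1(f'/f)^2\,dx.$$

**Theorem 1:** For every positive $f\in C^1[0,1]$,

$$D(G(f))+D(T(f))\le D(f).$$

**Corollary:** If $f_0\in C^1[0,1]$ is positive, then $f_n\to1$ uniformly.

**Proof:** Write $T=T(f)$ and $q:=-T'/T$, which is in $C^1$ by lemma 1. Since $(\ln f)'=(\ln G(f))'+q$, it suffices to show that

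$$\int_0^1q\,(\ln G(f))'\,dx\ge0.\tag{3.1}$$

Put $\beta(x,s):=1+(1-x)s$. From $((1-x)T)'=-x/F$ we obtain $\beta(x,q)=x/(FT)>0$ on $[0,1]$. Since $G(f)=(FT)'+qFT$, it follows that

$$G(f)=H(x,q)-\frac{x(1-x)}{\beta(x,q)^2}\,q',\tag{3.2}$$

where

$$H(x,s):=\frac{1+s}{\beta^2}+\frac{sx}{\beta}=\frac{1+(1+x)s+x(1-x)s^2}{\beta^2}.$$

The graph of $q$ lies in the set $\Omega:=\{(x,s):0\le x\le1,\ s>-1/(1+x)\}$. For $0<x<1$ this follows from $FT<(1+x)/2$, which holds because $F$ is strictly increasing. At the end points we have $1+q(0)=\beta(0,q(0))>0$ and $1+2q(1)=G(f)(1)>0$.

On $\Omega$ the functions $1+s$, $\beta$ and $H$ are positive, and

$$H_x=\frac{s(1+s)(2+\beta)}{\beta^3},\qquad H(0,s)=\frac1{1+s},\qquad H(1,s)=1+2s.\tag{3.3}$$

Let $h:=\ln H$, and write $\ln G(f)=h(x,q)+\ell$. By (3.2), $\ell$ vanishes at 0 and 1, and $q'\ell\le0$. Hence

$$\int_0^1q\ell'\,dx=-\int_0^1q'\ell\,dx\ge0.$$

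For the other term, let $\Theta(x,s):=\int_0^st\,h_s(x,t)\,dt=s\,h(x,s)-\int_0^sh(x,t)\,dt$. Then

$$q\,\frac d{dx}h(x,q)=\frac d{dx}\Theta(x,q)+\int_0^{q}h_x(x,s)\,ds.$$

By (3.3), $h_x$ has the sign of $s$, so the last integral is non-negative. Again by (3.3), $\Theta(1,\cdot)\ge0$ and $\Theta(0,\cdot)\le0$. Integration over $[0,1]$ now gives (3.1). ∎

**Proof of the corollary:** The bound $D(f_n)\le D(f_0)$ and (2.5) show that $\{\ln f_n\}$ is bounded and equicontinuous. Moreover, $D(T(f_n))\to0$. For any uniform limit point $f$, the function $T(f)$ is therefore constant. Then $x/F=-((1-x)T(f))'$ is constant, and $f=1$ by (2.5). ∎

## 4. ON THE SPEED OF CONVERGENCE IN THE CONTINUOUS CASE

We measure the speed by

$$\kappa:=\liminf_{n\to\infty}\ n^{-1/3}\ln^+\frac1{\|f_n-1\|}\ \in[0,\infty].$$

Thus the inequality $\|f_n-1\|\le\exp(-cn^{1/3})$ holds for all large $n$ if $0<c<\kappa$. It fails for infinitely many $n$ if $c>\kappa$.

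For $0<\tau\le\infty$ let

$$E_\tau:=\{z\in\mathbb C:\ |z|+|z-1|<\cosh\tau\}$$

be the Bernstein ellipse with foci 0 and 1. Let $\tau_n$ be the largest $\tau$ such that $\ln f_n$ extends holomorphically to $E_\tau$, and put $\tau_n:=0$ if $f_n$ is not analytic. Finally, set

$$\tau_\infty:=\liminf_{n\to\infty}\tau_n,\qquad\gamma(\tau):=3(\tau/2)^{2/3}.$$

**Theorem 2:** For every positive $f_0\in C[0,1]$ the following holds.

i) $\kappa=3(\tau_\infty/2)^{2/3}$, the values $0$ and $\infty$ included.

ii) $\kappa>0$ if, and only if, $f_0$ is analytic.

**Remark:** No smallness of $f_0-1$ is assumed. Nor is any bound assumed for the iterates, on the interval or in the plane. Only the position of their zeros and singularities enters.

The proof requires five lemmas. A *weight* is a non-decreasing sequence $w_k\ge1$ with $w_{k+l}\le w_kw_l$. For $m\le\infty$ and continuous $h$ we set

$$c_k(h):=\int hp_k\,d\mu,\qquad [h]_w:=256\sum_{k<m}w_k(k+1)^5|c_k(h)|.$$

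We write $[h]_\tau$ if $w_k=e^{\tau k}$, $\tau\ge0$.

**Lemma 3:** For all $m\le\infty$ and all weights $w$:

i) $[h_1h_2]_w\le[h_1]_w[h_2]_w$.

ii) If $[d]_w\le1/2$, then $G(1+d)=1+(I-L)d+Q(d)$ with $[Q(d)]_w\le4[d]_w[Ld]_w$.

iii) $\|h\|\le[h]_0$. If $h$ is holomorphic in $E_\sigma$ and $\tau<\sigma<\infty$, then $[h]_\tau\le C\sup_{E_\sigma}|h|$, where $C$ depends only on $\sigma$ and $\tau$.

iv) For $m=\infty$ we have $[h]_0\le C\|h\|_{C^7}$. If $[h]_\tau<\infty$ with $\tau>0$, then $h$ is holomorphic in $E_\tau$ and bounded there by $[h]_\tau$.

**Proof:**

i) Let $l\le k$. By orthogonality, $c_j(p_kp_l)=0$ unless $|j-k|\le l$. Hence, by lemma 2,

$$\sum_j|c_j(p_kp_l)|\le\sqrt{2l+1}\,\|p_l\|\le8(l+1)^5.$$

For these $j$ we have $w_j(j+1)^5\le32w_kw_l(k+1)^5$. Thus $[p_kp_l]_w\le[p_k]_w[p_l]_w$, which suffices.

ii) We have $[Sd]_w\le[d]_w$ and, by Schwarz's inequality, $[Sd]_w^2\le[d]_w[Ld]_w$. The function $Z:=\sum_{j\ge2}(-Sd)^j$ therefore satisfies $[Z]_w\le2[d]_w[Ld]_w$. Now $T(1+d)=1-Ld+SZ$, so that $Q(d)=-d\,Ld+SZ+d\,SZ$, and the estimate follows.

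iii), iv) For $k\ge1$, $|c_k(h)|$ is at most the uniform distance on $[0,1]$ from $h$ to the polynomials of degree less than $k$. By the theorems of Jackson and Bernstein [10], this distance is at most $Ck^{-7}\|h\|_{C^7}$, and at most $C_\sigma e^{-\sigma k}\sup_{E_\sigma}|h|$. The remaining statements follow from lemma 2 and from Bernstein's inequality $\sup_{E_\tau}|p|\le e^{\tau k}\max_{[0,1]}|p|$ for polynomials of degree $k$. ∎

We shall absorb $Q$ into the linear damping, as Lei and Lin [11] did for the Navier–Stokes equations. The weights will depend on time, as in Foias and Temam [12]. For $\tau,\theta>0$ and $J\in[0,\infty]$ define

$$\omega_n(s):=\tau(s-1)+\frac{\theta n}{s^2},\qquad \ln w_k^J(n):=\min\{\omega_n(s):\ s\ge1+\min(k,J)\}.$$

These numbers are non-decreasing in $k$, $n$ and $J$. For $t\ge0$ we have $\omega_n(s+t)\le\omega_n(s)+\tau t$, and $\ln w_k^J(n)\ge\tau\min(k,J)$. It follows that $w^J(n)$ is a weight, and that

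$$w_k^{J+t}(n)\le e^{\tau t}w_k^J(n).\tag{4.1}$$

The function $\omega_n$ decreases up to $s_n:=(2\theta n/\tau)^{1/3}$ and increases afterwards. Hence $w_0(n):=w_0^J(n)$ satisfies

$$\ln w_0(n)\ge\gamma(\tau)(\theta n)^{1/3}-\tau,\quad\text{with equality if }s_n\ge1.\tag{4.2}$$

In the following, $d_n$ denotes the $n$-th iterate minus 1.

**Lemma 4:** Let $m\le\infty$, $\tau>0$, $0<\theta<1$ and $[d_0]_\tau\le(1-\theta)/12$. Then, for all $n$,

$$[d_n]_\tau\le[d_0]_\tau,\qquad\|d_n\|\le e^\tau\exp\big(-\gamma(\tau)(\theta n)^{1/3}\big).$$

**Proof:** Take $w(n)=w^\infty(n)$, so that $w_k(0)=e^{\tau k}$ and $w_k(n+1)\le e^{\theta\lambda_k}w_k(n)$. For $0\le\lambda\le1$ we have $e^{\theta\lambda}<3$ and

$$(1-\lambda)e^{\theta\lambda}\le\frac{1-\lambda}{1-\theta\lambda}\le1-(1-\theta)\lambda.$$

As long as $[d_n]_{w(n)}\le1/2$, lemma 3 therefore gives

$$[d_{n+1}]_{w(n+1)}\le[d_n]_{w(n)}-\big(1-\theta-12[d_n]_{w(n)}\big)[Ld_n]_{w(n)}.$$

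By induction, $[d_n]_{w(n)}\le[d_0]_\tau$. The statements follow from $w_k(n)\ge\max(e^{\tau k},w_0(n))$ and (4.2). ∎

The converse is obtained by taking $\theta>1$ and arguing backwards from $n=\infty$. For the rest of this section, $m=\infty$.

**Lemma 5:** If $0<\gamma(\tau)<\kappa$, then $[d_n]_\tau\to0$.

**Proof:** We first claim that, for every $r\ge0$ and $0<c<\kappa$, the functions $d_n$ are in $C^r$ for large $n$ and

$$\|d_n\|_{C^r}=O(\exp(-cn^{1/3})).$$

This is true for $r=0$. If it is true for $r$, then lemma 1 shows that the series

$$\ln f_n=-\sum_{j\ge n}\ln T(f_j)$$

converges in $C^{r+1}$ for large $n$, with norm $O(n^{2/3}\exp(-cn^{1/3}))$. As $c<\kappa$ is arbitrary, the claim holds for $r+1$. In particular, $[d_n]_0=O(\exp(-cn^{1/3}))$.

Choose $\theta\in(1,2)$ with $\gamma(\tau)\theta^{1/3}<\kappa$, and put $\alpha:=(\theta-1)/2$. By (4.2), the numbers $\eta_n:=w_0(n+1)[d_n]_0$ are summable from some index on. Fix $n_0$ such that

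$$2\sum_{n\ge n_0}\eta_n<\alpha/8,\qquad\theta s_{n_0}^{-2}\le\alpha.$$

Let $J<\infty$, $w(n)=w^J(n)$ and $n\ge n_0$. We distinguish two kinds of indices $k$.

If $1+\min(k,J)\ge s_{n+1}$, the minima which define $w_k(n)$ and $w_k(n+1)$ are both attained at $s=1+\min(k,J)$. Hence $w_k(n+1)\ge e^{\theta\lambda_k}w_k(n)$. Moreover $\theta\lambda_k\le\alpha$, so that $e^{\theta\lambda_k}\le2$ and

$$(1-\lambda_k)e^{\theta\lambda_k}\ge(1-\lambda_k)(1+\theta\lambda_k)\ge1+\alpha\lambda_k.$$

From $(I-L)d_n=d_{n+1}-Q(d_n)$ we thus obtain

$$w_k(n)(1+\alpha\lambda_k)|c_k(d_n)|\le w_k(n+1)|c_k(d_{n+1})|+2w_k(n)|c_k(Q(d_n))|.$$

For all other $k$ we have $w_k(n)\le w_k(n+1)=w_0(n+1)$. Summation over $k$ gives

$$[d_n]_{w(n)}+\alpha[Ld_n]_{w(n)}\le[d_{n+1}]_{w(n+1)}+2[Q(d_n)]_{w(n)}+2\eta_n.\tag{4.3}$$

For large $n$, every $k$ is of the second kind. Hence $[d_n]_{w(n)}\to0$ for each fixed $J$.

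Now let $b(J):=\sup_{n\ge n_0}[d_n]_{w^J(n)}$. Then $b(0)<\alpha/8$, and $b$ is finite and continuous by (4.1). Suppose that $b(J)\le\alpha/8$. By lemma 3, the term with $Q$ in (4.3) is then at most $\alpha[Ld_n]_{w(n)}$, and it follows that

$$[d_n]_{w^J(n)}\le2\sum_{j\ge n}\eta_j,\qquad n\ge n_0.\tag{4.4}$$

In particular $b(J)<\alpha/8$. So $b$ never reaches the value $\alpha/8$, and (4.4) holds for all finite $J$. Since $w_k^J(n)\ge e^{\tau\min(k,J)}$, the lemma follows as $J\to\infty$. ∎

**Lemma 6:** If $\tau_n\ge\sigma>0$ for all $n\ge n_1$, then $F_n/x$ has no zeros in $E_\sigma$ for $n\ge n_1$, and $f_n\to1$ locally uniformly in $E_\sigma$.

**Proof:** Let $n\ge n_1$. The function $R_n=(1-x)f_{n+1}/f_n$ is holomorphic in $E_\sigma$ and vanishes only at 1. The identities (2.3) and (2.4) persist by analytic continuation. Thus $x/F_n=-R_n'$ is holomorphic, which is the first statement. On $U:=E_\sigma\setminus\{0,1\}$ we now have

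$$W_n\ne0,\qquad W_n'+x=(1-x)f_{n+1}\ne0.$$

In the local coordinate $t=-x^2/2$, the second condition reads $dW_n/dt\ne1$.

Miranda's theorem [13] states that a family of holomorphic functions which omit 0, and whose derivatives omit 1, is normal. Hence $\{W_n\}$ is normal in $U$. By the corollary to theorem 1, applied to $f_{n_1}$, we have $W_n\to x(1-x)$ on $(0,1)$. Since $U$ is connected, this convergence holds locally uniformly in $U$. By (2.4), $f_n\to1$ locally uniformly in $U$, and by the maximum principle in $E_\sigma$. ∎

**Lemma 7:** If $f_0\in C^\infty[0,1]$, then $[d_n]_0\to0$.

**Proof:** Put $|h|_r^2:=\sum_k(k+1)^{2r}c_k(h)^2$, so that $|Sh|_{r+1}=|h|_r$. Regard $h$ as the function $h(|z_1|^2)$ on the unit sphere of $\mathbb C^3$. The variable $x=|z_1|^2$ has the distribution $\mu$, and the Laplacian of the sphere acts as

$$\Delta h=4\big(x(1-x)h''+(1-3x)h'\big).$$

Hence $(1-\Delta/4)p_k=(k+1)^2p_k$, and $|h|_r$ is equivalent to the Sobolev norm of order $r$ on the sphere.

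We use Moser's product and composition estimates [14, chapter 13, section 3] in the following form. If $\Psi$ is smooth near 0 with $\Psi(0)=\Psi'(0)=0$, and $r\in\mathbb N$, then $|\Psi(h)|_r\le C\|h\|\,|h|_r$ whenever $\|h\|$ is small.

Let $\Phi(u):=-\ln Se^u$, so that $\|\Phi(u)\|\le\|u\|$. Applying the estimate to $e^t-1-t$ and to $t-\ln(1+t)$, we find

$$|\Phi(u)+Su|_{r+1}\le C\|u\|\,|u|_r\quad\text{for small }\|u\|.$$

For $u_n:=\ln f_n$ we have $u_{n+1}=u_n-\Phi(\Phi(u_n))$, and $\|u_n\|\to0$ by section 3. Using $r=6$ and $r=7$, we obtain for large $n$

$$u_{n+1}=(I-L)u_n+v_n,\qquad|v_n|_8\le C\|u_n\|\,|u_n|_6.$$

Since $(1-\lambda_k)^2\le1-\lambda_k$, it follows that, for large $n$,

$$|u_{n+1}|_7^2\le|u_n|_7^2-|u_n|_6^2+2|u_n|_6|v_n|_8+|v_n|_8^2\le|u_n|_7^2-\tfrac12|u_n|_6^2.$$

Therefore $|u_n|_6\to0$. Finally, $[u_n]_0\le C|u_n|_6$ by Schwarz's inequality, and $[d_n]_0\le\exp([u_n]_0)-1$. ∎

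**Proof of theorem 2:**

i) Let $0<\tau<\tau_\infty$. By lemmas 6 and 3, $[d_n]_\tau\to0$. For each $\theta\in(0,1)$, lemma 4 can therefore be applied from some index on. This gives $\kappa\ge\gamma(\tau)\theta^{1/3}$, and hence $\kappa\ge\gamma(\tau_\infty)$.

Conversely, let $0<\gamma(\tau)<\kappa$. By lemmas 5 and 3, $f_n$ is holomorphic with $|f_n-1|<1$ in $E_\tau$ for large $n$. Thus $\tau_\infty\ge\tau$, and hence $\kappa\le\gamma(\tau_\infty)$.

ii) If $\kappa>0$, then some $f_N$ is analytic by (i), and so is $f_0$ by lemma 1.

If $f_0$ is analytic, lemma 7 provides an $N$ with $[d_N]_0<1/24$. As $d_N$ is analytic, $[d_N]_\tau$ is finite for small $\tau>0$ and tends to $[d_N]_0$ as $\tau\to0$. Lemma 4 with $\theta=1/2$ then gives $\kappa>0$. ∎

## 5. ON THE SINGULARITIES OF THE ITERATES

By (2.3), a simple zero $\zeta\ne0$ of $F_0$ produces a logarithmic singularity of $f_1$. To use theorem 2, we have to exclude that later steps cancel it.

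**Theorem 3:** If $f_0$ and $f_N$ are holomorphic in $E_\sigma$, then so are $f_1,\dots,f_{N-1}$.

**Corollary:**

i) Let $f_0$ be holomorphic in $E_\sigma$, and let $F_0$ have a simple zero $\zeta\in E_\sigma\setminus\{0\}$. Then

$$0<\kappa\le3\Big(\tfrac12\operatorname{arcosh}\big(|\zeta|+|\zeta-1|\big)\Big)^{2/3}.$$

ii) For every non-constant polynomial $f_0$ which is positive on $[0,1]$, we have $0<\kappa<\infty$.

iii) Let $h$ be a non-constant real entire function. Among the constants $c$ for which $f_0=c+h$ is positive on $[0,1]$, all but at most two give $0<\kappa<\infty$.

The proof rests on an asymmetry. A forward step (2.3) needs only primitives, whereas a backward step (2.4) needs the exponential of a primitive. We use the following classical fact of Liouville's theory (cf. [15]), whose short proof we include.

**Lemma 8:** Let $K=K_0\subset\dots\subset K_r$ be differential fields, all with field of constants $\mathbb C$, such that $K_{i+1}=K_i(t_i)$ with $t_i'\in K_i$. If $0\ne y\in K_r$ and $y'/y\in K$, then $y\in K$.

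**Proof:** By induction we may assume that $r=1$ and $t=t_0\notin K$. Let $P=X^k+bX^{k-1}+\dots\in K[X]$ with $k\ge1$. Then $(P(t))'=\tilde P(t)$, where $\tilde P\in K[X]$ has degree exactly $k-1$. Indeed, its coefficient $(kt+b)'$ can only vanish if $t\in K$. In particular, $t$ has no minimal polynomial and is transcendental over $K$.

Write $y=c\prod P_i(t)^{n_i}$ with $c\in K$, integers $n_i$, and distinct monic irreducible $P_i$. Then $y'/y=c'/c+\sum n_i\tilde P_i(t)/P_i(t)$. By the uniqueness of partial fractions, this lies in $K$ only if all $n_i$ vanish. ∎

**Proof of theorem 3:** Let $\rho\le\sigma$ be maximal such that $f_0,\dots,f_N$ are holomorphic in $E_\rho$. By lemma 1, $\rho>0$. Assume that $\rho<\sigma$. Then there is a point $\zeta\in\partial E_\rho$ at which one of these functions has no holomorphic continuation. Let $f_n$ be the last such function, so that $0<n<N$.

Let $M$ be the field of germs at $\zeta$ of functions meromorphic in the intersection of $E_\rho$ with a disc about $\zeta$. Its field of constants is $\mathbb C$. Let $K\subset M$ consist of the germs which extend meromorphically to a full disc. For $j<N$ the functions $F_j$, $R_j=(1-x)f_{j+1}/f_j$ and $W_j$ belong to $M$ and satisfy (2.3) and (2.4).

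We have $f_0\in K$. By (2.3), adjoining $F_0,R_0,\dots,F_n,R_n$ in this order gives a tower as in lemma 8. Since $f_{n+1}$ is holomorphic at $\zeta$, (2.4) shows that $W_n\in K$, and then that $R_n'/R_n\in K$. By lemma 8, $R_n\in K$, and therefore $F_n=W_n/R_n\in K$. As $f_n=F_n'$ is singular at $\zeta$, it has a pole of some order $b\ge2$ there.

Such a pole propagates backwards. Let $x\to\zeta$ along the segment from $1/2$ to $\zeta$, and suppose that $f_{j+1}\sim c(x-\zeta)^{-b}$ with $c\ne0$. Since $\zeta\ne1$, (2.4) gives $|W_j|\to\infty$, so that $R_j'/R_j$ remains bounded. Hence $R_j$ has a finite non-zero limit, and

$$f_j=(1-x)f_{j+1}/R_j\sim c'(x-\zeta)^{-b},\qquad c'\ne0.$$

Descending to $j=0$, we contradict the holomorphy of $f_0$ at $\zeta$. ∎

**Proof of the corollary:** In all three cases $\kappa>0$ by theorem 2.

i) Suppose that $\zeta\in E_{\tau_N}$ for some $N\ge1$. By theorem 3, $f_1$ is holomorphic in an ellipse containing $\zeta$. Then $R_0=(1-x)f_1/f_0$ is meromorphic at $\zeta$, although $R_0'=-x/F_0$ has a non-zero residue there. This is impossible. Hence $\cosh\tau_N\le|\zeta|+|\zeta-1|$ for all $N\ge1$, and theorem 2 applies.

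ii) Suppose that $\kappa=\infty$. Then $\tau_n\to\infty$, and all $f_n$ are entire by theorem 3. Let $f_n$ be a polynomial of degree $k\ge1$. The function $x/F_n=-R_n'$ is the reciprocal of a polynomial of degree $k$, and all its residues vanish. Therefore $k\ge2$, and $R_n$ is rational and bounded at infinity. By (2.3), $f_{n+1}$ is a polynomial of degree less than $k$. It is non-constant by lemma 1. This descent cannot continue for ever.

iii) By Nevanlinna's theorem on totally ramified values [16], a non-constant entire function takes every finite value, with at most two exceptions, at some point where its derivative does not vanish. Apply this to $x^{-1}\int_0^xh(y)\,dy$ and the value $-c$. The point in question is not 0, since $f_0(0)>0$, so (i) applies. ∎

The eigenvalues of [1] do occur as rates for specially chosen starting functions.

**Addendum:** Let $k\ge1$ and $\varrho_k:=1-\lambda_k$. For small $\varepsilon\ne0$ there is a starting function $f_0=1+\varepsilon p_k+O(\varepsilon^2)$ such that $\|f_n-1\|\sim|\varepsilon|\,\|p_k\|\,\varrho_k^{\,n}$.

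**Proof:** This is the standard Lyapunov–Perron construction. Choose $t$ with $\max(\varrho_{k-1},\varrho_k^2)<t<\varrho_k$, and let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $k$. Put $d_n=\varepsilon\varrho_k^{\,n}p_k+y_n$, and consider

$$y_n=\sum_{j<n}(I-L)^{n-1-j}\,\Pi Q(d_j)-\sum_{j\ge n}(I-L)^{n-1-j}(I-\Pi)Q(d_j).$$

With respect to $[\cdot]_0$, the operator $I-L$ has norm $\varrho_{k-1}$ on the range of $\Pi$, and its inverse has norm $1/\varrho_k$ on the range of $I-\Pi$. The map $Q$ is analytic near 0 and vanishes to second order. On the ball $\sup_nt^{-n}[y_n]_0\le|\varepsilon|$, the right-hand side therefore has norm $O(\varepsilon^2)$ and Lipschitz constant $O(|\varepsilon|)$. Its fixed point satisfies $d_{n+1}=(I-L)d_n+Q(d_n)$ and gives the required orbit. ∎

## 6. ON THE SPEED OF CONVERGENCE IN THE DISCRETE CASE

Let $\varphi_m^n$ be the discrete iterates with starting values $f_0(i/m)$. We consider the error on the worst grid,

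$$\delta_n:=\sup_{m\in\mathbb N}\|\varphi_m^n-1\|.$$

Let $n(\varepsilon)$ be the least $n$ such that $\delta_j\le\varepsilon$ for all $j\ge n$.

**Theorem 4:** Let $f_0$ be positive and analytic. Then $\tau_{\min}:=\inf_n\tau_n$ is positive, and

$$\gamma(\tau_{\min})\le\liminf_{n\to\infty}\ n^{-1/3}\ln\frac1{\delta_n}\le\gamma(\tau_\infty).\tag{6.1}$$

Consequently,

$$\frac4{27\,\tau_\infty^2}\le\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{\ln^3(1/\varepsilon)}\le\frac4{27\,\tau_{\min}^2}.\tag{6.2}$$

**Remarks:**

i) The lower bound in (6.2) is positive whenever $\kappa<\infty$, in particular for all non-constant polynomial starts. We do not claim that the two bounds coincide.

ii) For $n$ much smaller than $m^3$, the factor $\exp(-cn^{1/3})$ is smaller than $(1-1/m^2)^n$. In this range, the rate of [1] is too pessimistic for analytic starts.

**Proof:** Every $\tau_n$ is positive by lemma 1, and $\tau_\infty>0$ by theorem 2. Hence $\tau_{\min}>0$. Fix $0<\tau<\sigma<\tau_{\min}$ and $0<\theta<1$.

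For $h$ holomorphic in $E_{\tau_{\min}}$ and grid functions $\psi_m$, we write $\psi_m\rightsquigarrow h$ if $[\psi_m-h]_\tau\to0$ as $m\to\infty$, the norm being taken on the $m$-th grid. By lemma 3, $[h]_\tau$ is bounded uniformly in $m$, so this relation respects products. If $h$ has no zeros in $E_{\tau_{\min}}$, it also respects reciprocals, because

$$\frac1{\psi_m}-\frac1h=\frac1h\sum_{j\ge1}\Big(\frac{h-\psi_m}h\Big)^j.$$

It respects $S$ as well. Indicating the grid by an index, we have for any polynomial $p$

$$[S_m\psi_m-S_\infty h]_\tau\le[\psi_m-h]_\tau+[h-p]_\tau+[S_mp-S_\infty p]_\tau+[S_\infty(p-h)]_\tau.$$

The third term tends to zero, since $S_mp$ is given by a polynomial of the same degree as $p$ whose coefficients tend to those of $S_\infty p$. By (2.2), $S_\infty$ does not increase the supremum on $E_\sigma$. The second and fourth terms are therefore at most $C\sup_{E_\sigma}|h-p|$, which can be made arbitrarily small.

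By lemma 6, $S_\infty f_n(x)=F_n(1-x)/(1-x)$ has no zeros in $E_{\tau_{\min}}$. Induction now gives

$$\varphi_m^n\rightsquigarrow f_n\qquad\text{for every }n.$$

In particular $\delta_n\ge\|f_n-1\|$, and theorem 2 yields the upper bound in (6.1).

By lemma 6, $f_n\to1$ uniformly in $E_\sigma$. Hence there is an $N$ with $[f_N-1]_\tau\le(1-\theta)/24$ on all grids. For all $m$ beyond some $m_0$, we then have

$$[\varphi_m^N-1]_\tau\le(1-\theta)/12.\tag{6.3}$$

For the finitely many other $m$, we use the theorem of [3] that the discrete iterates converge, from any positive start, to a maximizer of the likelihood. Here the matrix is regular and the data are exact, so the only maximizer is the vector 1. Thus (6.3) also holds for these $m$, at some index $N_m$.

Lemma 4 now gives $\delta_n=O(\exp(-\gamma(\tau)(\theta n)^{1/3}))$. Letting $\tau\to\tau_{\min}$ and $\theta\to1$ proves (6.1). The upper limit in (6.2) is the inverse cube of the lower limit in (6.1), and $\gamma(\tau)^3=27\tau^2/4$. ∎

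## 7. EXAMPLES

**i) Perturbation by an eigenfunction**

Let $f_0=(1+3x)/2$. Then $f_0-1$ is a multiple of $p_1$, and the linearization predicts an error proportional to $(3/4)^n$. However, $F_0$ has the simple zero $-2/3$, so that

$$0<\kappa\le3\big(\tfrac12\operatorname{arcosh}\tfrac73\big)^{2/3}<2.5.$$

The error therefore exceeds $\exp(-2.5\,n^{1/3})$ for infinitely many $n$.

More generally, let $f_0=1+\varepsilon p_k$ with $k\ge1$ and small $\varepsilon\ne0$. The zeros of $F_0/x$ are the points where a fixed polynomial of degree $k$ takes the value $-1/\varepsilon$. They are simple and of modulus $O(|\varepsilon|^{-1/k})$. The corollary to theorem 3 gives

$$\tau_\infty\le k^{-1}\ln(1/|\varepsilon|)+O(1).$$

On the other hand, $[\varepsilon p_k]_\tau=1/24$ for some $\tau=k^{-1}\ln(1/|\varepsilon|)+O(1)$. By lemmas 4 and 3, $|f_n-1|<1$ in $E_\tau$ for all $n$, so that $\tau_\infty\ge\tau$. Hence

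$$\kappa\sim3\Big(\frac1{2k}\ln\frac1{|\varepsilon|}\Big)^{2/3}\qquad\text{as }\varepsilon\to0.$$

Thus, omitting the $O(\varepsilon^2)$ correction in the addendum destroys geometric convergence.

**ii) The starting functions of Mülthei and Schorr**

The tests in [1] use $5+\cos x$ and $1.5+\cos50x$. Consider $f_0=A+\cos Bx$ with $A>1$ and $B>0$. Then

$$F_0/x=A+\frac{\sin Bx}{Bx}$$

is an entire function of order $1/2$ in $x^2$, and so has infinitely many zeros. A multiple zero satisfies $A^2(1+B^2x^2)=1$. Hence $F_0$ has simple zeros other than 0, and $0<\kappa<\infty$.

For these starts the continuous iteration does not converge geometrically. By theorem 4, the number of steps needed on the worst grid is $O(\ln^3(1/\varepsilon))$, but not $o(\ln^3(1/\varepsilon))$. In particular, for a fixed tolerance it remains bounded as the grid is refined, in agreement with the counts 217, 239 and 249 reported in [1].
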